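# Greedy Is Optimal without Lookahead: The Price of Interleaving in Interactive Submodular Bandit

Claude

*Autonomous unpublished manuscript*

## Abstract

The factor $1-1/e$ in submodular maximization is usually explained by limited computation or a limited number of queries. This is also why Chen, Krause and Karbasi measure the regret of their interactive submodular bandit against $(1-1/e)\,\mathrm{OPT}$. We show that the factor survives when both limits are removed. Suppose that an algorithm selects $K$ items irrevocably and, before selecting the $t$-th, is given the exact value of *every* set of at most $t$ items. We prove that it cannot guarantee more than $1-1/e+1/K$ of the optimum. More generally, if it sees $h$ items beyond its current solution, the best factor is $1-1/e+\Theta(h/K)$. The proof constructs a monotone submodular function with decoys that imitate the optimum exactly on all sets up to a prescribed size, yet give no advantage beyond that size.

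As a consequence, no interactive bandit policy has sublinear $\alpha$-regret for any $\alpha>1-1/e$. This holds with arbitrarily many identical users, a fixed and known number of visits per user, noiseless feedback and logarithmic information gain. The loss is caused by the interleaving of users: when few users are active at once, sublinear regret against the exact optimum is possible.

## 1 Introduction

An interactive system builds its solutions while it learns. In the interactive submodular bandit of Chen, Krause and Karbasi [1], users arrive in an arbitrary order, each visit adds one item to the visitor's set, and the system observes a noisy marginal gain. If marginal gains have bounded norm in a reproducing kernel Hilbert space (RKHS), their algorithm SM-UCB earns a $1-1/e$ fraction of the optimum, up to a regret term governed by the information gain.

Is $1-1/e$ the right target? The classical justifications are that a better factor needs exponentially many value queries [2] and is NP-hard to obtain [3]. Neither applies when the catalogue and the number of visits are fixed and the number of users grows. Then the system can afford exhaustive search, and it can test every set on a vanishing fraction of its users. Irrevocability alone is not a justification either. Bienkowski et al. [4] recently showed that a known function always has an ordering whose every prefix is within a factor $0.728$ of optimal.

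One restriction remains. A system can observe a set of size $t$ only after some user has made $t$ visits. This matters whenever a population advances together:

- **Interactive recommendation.** A new weekly service may have millions of subscribers, but in week $t$ it has never seen a history of more than $t$ items.
- **Parallel deployment.** If sensors or seed nodes are added one at a time at many similar sites, every small configuration can be tried somewhere. Large configurations can be tried only after the early choices have been made.

We prove that this restriction alone brings the achievable factor from $1$ down to $1-1/e$. The result is an optimality theorem for the greedy algorithm that uses no complexity assumption and no bound on the number of queries.

## 2 Problem Formulation

All payoff functions $f:2^\Omega\to\mathbb R$ have a finite ground set and are monotone and submodular, with $f(\varnothing)=0$. We write $S+e$ for $S\cup\{e\}$ and $\mathrm{OPT}_K(f)=\max_{|S|\le K}f(S)$.

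**Selection with lookahead.** An algorithm with *lookahead* $h\ge1$ knows $\Omega$ and $K$, and irrevocably selects distinct items $e_1,\dots,e_K$. Before selecting $e_t$, it receives $f(S)$ for all $S\subseteq\Omega$ with $|S|\le t-1+h$. These sets need not be related to its own choices. The algorithm may randomize and has unlimited computation.

Let $\alpha(K,h)$ be the supremum of the factors $\alpha$ for which such an algorithm guarantees
$$\mathbb E f(\{e_1,\dots,e_K\})\ge\alpha\,\mathrm{OPT}_K(f)\quad\text{for all } f.$$
We call the case $h=1$ *no lookahead*. The greedy algorithm belongs to this case, so $\alpha(K,1)\ge1-1/e$ [5].

**Interactive submodular bandit** [1]. There are $m$ users with contexts $\phi_1,\dots,\phi_m$ and initially empty sets $S_1,\dots,S_m$. In each of $T$ rounds, a user $j$ arrives according to a fixed, arbitrary order. The policy adds a new item $e$ to $S_j$ and observes
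$$\Delta(e\mid S_j,\phi_j)=f_{\phi_j}(S_j+e)-f_{\phi_j}(S_j)$$
plus martingale-difference noise bounded by $\sigma$. We assume $\|\Delta\|_\kappa\le B$ for a known kernel $\kappa$ with $\kappa(z,z)\le1$. If user $j$ makes $T_j$ visits, the $\alpha$-regret is
$$\mathcal R_T^\alpha=\alpha\sum_{j=1}^m\mathrm{OPT}_{T_j}(f_{\phi_j})-\sum_{j=1}^m f_{\phi_j}(S_j).$$

Let $\Gamma_T$ be the maximum of $\log_2\det(\mathbf I+\mathbf K)$ over Gram matrices $\mathbf K$ of $T$ points. At any fixed noise level, this is the maximum information gain up to a constant factor. For fixed $B$ and $\sigma$, SM-UCB achieves $\mathcal R_T^{1-1/e}=\tilde O(\Gamma_T\sqrt T)$.

## 3 Main Results

**Theorem 1.** *For all $1\le h\le K$,*
$$1-\frac1e+\frac{h}{14K}\;\le\;\alpha(K,h)\;\le\;1-\frac1e+\frac hK .$$
*If an integer $L\ge2$ divides $K$, then the upper bound holds, with an additional term $2/L$, already on a ground set of $L^{L-1}K$ items.*

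Thus a constant improvement over greedy requires looking ahead by a constant fraction of the whole budget, and such a lookahead suffices. For the bandit problem we obtain the following.

**Theorem 2.** *For every $\alpha>1-1/e$ there are $K$, $\Omega$, $B$, $c>0$ and a kernel with $\Gamma_T=O(\log T)$ such that the following holds for every $m$. Let $m$ users make $K$ visits each in a known round-robin order, so that $T=mK$. For every policy there is a payoff function, shared by all users and satisfying $\|\Delta\|_\kappa\le B$, for which $\mathbb E\,\mathcal R^\alpha_T\ge cT$. This holds even without noise.*

The order of arrivals is responsible for the entire loss. Call a user *active* from their first visit through their last.

**Theorem 3.** *Suppose that at most $W$ users are active in any round, and that each $T_j\le K$ is announced at the first visit of user $j$. For every $\delta\in(0,1)$ there is a policy that, with probability at least $1-\delta$, has*
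$$\mathcal R_T^{1}\le 2b\sqrt{2T\Gamma_T}+BKW\Gamma_T,\qquad b=B+\sigma\sqrt{\Gamma_T+2\ln(1/\delta)}.$$

Theorem 3 follows from standard optimism arguments, and its policy uses exhaustive search. It shows that the users of Theorem 2 could be served almost optimally if they came one after another. All proofs are in the Appendix.

**The hard payoff function.** The optimum cannot be hidden by making all small sets look alike. If all sets of size $\varepsilon K$ have the same value, then any one of them is worth at least $\varepsilon\,\mathrm{OPT}$, and completing it greedily beats $1-1/e$. A hard function must therefore display many plausible optima. It must also punish an algorithm that follows any one of them, at whatever time the algorithm begins to do so.

Partition $\Omega$ into *blocks* of $K$ items, and give each block a *level* in $\{1,\dots,K\}$. An item has the level of its block. Exactly one block $O$ has level $K$. The other blocks $A_1,\dots,A_N$ are decoys, listed by nondecreasing level, with ties broken by a fixed labelling. Put
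$$\ell_k=\mathrm{level}(A_k)/K,\qquad I_k=[\sqrt{\ell_k},1],\qquad w(\theta)=\theta e^\theta .$$

---
**Algorithm 1** Evaluation of the hard payoff $f(S)$

1. $P_0(\theta)\leftarrow1$ for all $\theta\in(0,1]$
2. **for** $k=1,\dots,N$, with all functions defined on $I_k$, **do**
3. &emsp; $x_k\leftarrow\min\{|S\cap A_k|/K,\ \ell_k\}$ and $\tilde P_k(\theta)\leftarrow(1-x_k/\theta)\,P_{k-1}(\theta)$
4. &emsp; $\tilde J_k(\theta)\leftarrow w(\theta)\big(1-e^{\ell_k/\theta}\tilde P_k(\theta)\big)$
5. &emsp; $J_k(\theta)\leftarrow\min\{\tilde J_k(\theta'):\sqrt{\ell_k}\le\theta'\le\theta\}$
6. &emsp; $P_k(\theta)\leftarrow e^{-\ell_k/\theta}\big(1-J_k(\theta)/w(\theta)\big)$
7. **return** $f(S)=1-(1-|S\cap O|/K)\,P_N(1)$
---

If line 5 simply copied $\tilde J_k$, the output would be the coverage function $1-\prod_A(1-|S\cap A|/K)$, for which every block is optimal. The values $P(\theta)$ for $\theta<1$ are auxiliary copies of the uncovered payoff that saturate faster. Line 4 compares each copy with $e^{-\ell_k/\theta}$, which is roughly what $\ell_kK$ items from distinct blocks would leave uncovered. Line 5 switches to a faster-saturating copy whenever this lowers the payoff. The weight $w$ is chosen so that the switch never happens too early, but is strong enough once it does happen.

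**Theorem 4.** *The function of Algorithm 1 has the following properties.*

1. *It is monotone and submodular, with $f(\varnothing)=0$, $f(O)=\max f=1$ and all marginal gains at most $1/K$.*
2. *For $1\le t\le K$, its values on sets of size at most $t$ depend on the levels only through the truncated levels $\min\{\mathrm{level}(A),t\}$.*
3. *Let $c\ge1$ and $j+c\le K$. If distinct items satisfy $\mathrm{level}(e_i)\le i-1+c$ for all $i\le j$, then $f(\{e_1,\dots,e_j\})\le1-e^{-(j+c)/K}$.*

To deduce Theorem 1, we assign the levels at random and make each level much rarer than the previous one. By part 2, an algorithm almost always selects from a block whose level is about to be passed, or has been passed already. By part 3, it then stays close to the greedy curve.

## 4 Coverage Payoffs

The experiments in [1] use facility location, neighborhood coverage and probabilistic coverage. With nonnegative ratings, these are all weighted coverage functions, that is, functions $f(S)=\sum_v c_v\mathbf 1\{S\cap C_v\ne\varnothing\}$ with $c_v\ge0$. Coverage functions already exhibit the full computational hardness of the problem [3]. In our model they are almost free of loss.

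**Proposition 5.** *For weighted coverage functions, an algorithm with no lookahead achieves the factor $1-O(\log K/\sqrt K)$.*

This is an application of the approximate inclusion–exclusion of Linial and Nisan [6]. It shows that the barrier in Theorem 1 is different from the computational one, and that no coverage construction could prove it.

## 5 Related Work

Nemhauser, Wolsey and Fisher [5] analyzed the greedy algorithm and its variant that adds several items at a time. That variant gives the lower bound in Theorem 1. The optimality results of Nemhauser and Wolsey [2] and Feige [3] restrict the number of queries or the running time. Hiding an optimum behind layers of decreasing size is an idea from lower bounds for parallel algorithms [7, 8]. Those layers have to withstand polynomially many queries per round, whereas ours must be exactly invisible on all sets up to a given size. Downie, Gharesifard and Smith [9] study access to sets of a fixed bounded size, a bound that does not grow with the solution.

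Bienkowski et al. [4] prove that the competitive ratio of incremental submodular maximization, with full knowledge of $f$, lies between $1.25$ and $1.373$. Theorem 1 shows that without lookahead this ratio is exactly $e/(e-1)$, even for randomized algorithms.

The benchmark $(1-1/e)\,\mathrm{OPT}$ is standard for linear [10], kernelized [1] and general contextual [11] submodular bandits. Tajdini, Jain and Jamieson [12] prove regret lower bounds when a whole set is played in each round. In that model the exact optimum can eventually be learned, whereas the loss in Theorem 2 persists for all $T$. Theorem 3 uses the determinant-doubling argument of [13], in the spirit of [14].

Two classical ideas appear in our construction. A minimum of submodular functions is submodular when their differences are monotone [15]. Here that monotonicity is available only on intervals that depend on the set. Also, the basic case of Lemma 8 is a comparison between Bernoulli sums and Poisson variables of the kind studied by Hoeffding [16]. We need a version that survives repeated applications of line 5.

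## Appendix

### Notation

Unless it is displayed, the set $S$ is fixed. Put $\ell_0=0$, $I_0=(0,1]$ and $J_0\equiv0$. On $I_k$ we have $x_k/\theta\le\sqrt{\ell_k}<1$. Hence $P_k\ge\tilde P_k>0$, and $J_k$ is nonincreasing in $\theta$.

By induction, every function in Algorithm 1 is continuous and consists of finitely many pieces, each the restriction of a function analytic on $(0,\infty)$. A prime denotes the *right* derivative, and statements about derivatives refer to $\theta<1$.

Call $[\theta_1,\theta_2]\subseteq I_k$, with $\theta_1<\theta_2$, a *flat interval* of step $k$ if $\theta_1$ minimizes $\tilde J_k$ on $[\sqrt{\ell_k},\theta_2]$. On such an interval $J_k\equiv\tilde J_k(\theta_1)$, and $\tilde J_k'(\theta_1)\ge0$. For every $\theta<1$, either $\theta\in[\theta_1,\theta_2)$ for some flat interval, or $J_k=\tilde J_k$ on a right neighborhood of $\theta$.

For either pair $(P,J)=(\tilde P_k,\tilde J_k)$ or $(P_k,J_k)$, define
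$$u=-\ln P,\qquad r=\theta P'/P,\qquad \lambda=u-\ell_k/\theta,\qquad \psi_\theta(\lambda)=(1+\theta)(e^\lambda-1)-\lambda .$$
Then $J=w(1-e^{-\lambda})$. Since $\theta w'/w=1+\theta$ and $\theta\lambda'=-(r-u)-\lambda$,
$$\theta J'=w\,e^{-\lambda}\big[\psi_\theta(\lambda)-(r-u)\big].\tag{1}$$
The function $\psi_\theta$ is convex, vanishes at $0$ and is strictly increasing on $[0,\infty)$. It is negative on $[-\theta,0)$, because $\psi_\theta(-\theta)=(1+\theta)e^{-\theta}-1<0$.

With $z=x_k/\theta$, line 3 increases $u$ by $-\ln(1-z)$ and $r$ by $z/(1-z)$. In particular, it does not decrease $r-u$.

### Submodularity

**Lemma 6.** *Every $P_k$ and $\tilde P_k$ is at most $1$ and nondecreasing in $\theta$. If $[\theta_1,\theta_2]$ is a flat interval of step $k$, then $\tilde J_k(\theta_1)\ge J_i(\theta_1)$ for all $0\le i<k$. In particular, $\tilde J_k(\theta_1)\ge0$.*

*Proof.* We use induction on $k$. By the induction hypothesis $\tilde P_j\le1$ for $j\le k$, so these functions have $\lambda\ge-\ell_j/\theta\ge-\theta$.

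Fix $i<k$ and $\theta_*\in I_k\setminus\{1\}$ with $C:=J_i(\theta_*)\ge0$. For $\theta\le\theta_*$ in $I_i$ we have $C\le J_i(\theta)<w(\theta)$. So $\lambda_C(\theta)=-\ln(1-C/w(\theta))$ is defined and nonnegative. We claim that at every stage from $P_i$ through $P_k$,
$$r-u\ge\psi_\theta(\lambda_C(\theta))\quad\text{for all }\theta\le\theta_*\text{ in the current domain}.\tag{2}$$

For $P_i$, this follows from (1), $J_i'\le0$ and $J_i\ge C$. Line 3 preserves (2).

Suppose that (2) holds for $\tilde P_j$, and let $\theta'\le\theta_*$ be the left end of a flat interval of step $j$. At $\theta'$, equations (1) and (2) give $\psi_{\theta'}(\lambda)\ge\psi_{\theta'}(\lambda_C)\ge0$. Since $\lambda\ge-\theta'$, it follows that $\lambda\ge\lambda_C$, that is,
$$\tilde J_j(\theta')\ge C.\tag{3}$$
On this interval, with its right end removed, $J_j'=0$ and $J_j\ge C$. So (1) gives (2) for $P_j$ there. At all other points $r$ and $u$ are unchanged. This proves the claim.

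Now take $j=k$ and $\theta'=\theta_*=\theta_1$ in (3). The case $i=0$ gives $\tilde J_k(\theta_1)\ge0$. This also covers every $i$ with $J_i(\theta_1)<0$, and (3) covers the others.

Thus $J_k\ge0$ on flat intervals, and so $P_k\le1$ everywhere. Finally, (2) with $i=0$ gives $r\ge u\ge0$, so $\tilde P_k$ and $P_k$ are nondecreasing. ∎

By induction on $k$, the functions $\tilde J_k$ and $J_k$ are nondecreasing in $S$. The next lemma compares their marginal gains at different values of $\theta$.

**Lemma 7.** *Let $e\notin S$. On every flat interval of step $k$ for $S$, the difference $\tilde D_k(\theta)=\tilde J_k(\theta;S+e)-\tilde J_k(\theta;S)$ is nondecreasing.*

*Proof.* Define $D_k$ in the same way from $J_k$. Both differences vanish unless $e\in A_p$ for some $p\le k$, so assume this. For $p\le i\le k$ put
$$g_{i,k}(\theta)=e^{(\ell_k-\ell_i)/\theta}\prod_{j=i+1}^k(1-x_j/\theta).$$
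This factor is the same for $S$ and $S+e$. Along with the lemma, we prove the following for $D=\tilde D_k$ and $D=D_k$:
$$\text{for every }\theta\text{ there is }i\in\{p,\dots,k\}\text{ with }(D/g_{i,k})'(\theta)\ge0.\tag{4}$$

The function $\tilde D_p$ is a nonnegative constant times $e^{\theta+\ell_p/\theta}P_{p-1}(\theta)$. It is nondecreasing on $I_p$ by Lemma 6, so it satisfies (4). For $k>p$ we have $\tilde D_k=g_{k-1,k}D_{k-1}$, so (4) passes from $D_{k-1}$ to $\tilde D_k$.

Let $\theta$ lie in a flat interval $[\theta_1,\theta_2]$ for $S$, and let $p\le i<k$. By Lemma 6,
$$\tilde J_k(\theta)\ge\tilde J_k(\theta_1)\ge J_i(\theta_1)\ge J_i(\theta).$$
Lines 4–6 never decrease $P$, so $w-\tilde J_k\ge g_{i,k}\,(w-J_i)$. Together these give $g_{i,k}(\theta)\le1$.

As a function of $1/\theta$, $\ln g_{i,k}$ is concave and vanishes at $0$. At a positive argument where it is nonpositive, its slope is therefore nonpositive. Hence $g_{i,k}'(\theta)\ge0$, and this is trivially true for $i=k$ as well. Now (4) and $\tilde D_k\ge0$ give $\tilde D_k'(\theta)\ge0$, which proves the lemma at step $k$.

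It remains to prove (4) for $D_k$. On a flat interval for $S$, the function $\tilde J_k(\cdot;S+e)=\tilde J_k(\cdot;S)+\tilde D_k$ is minimized at the left end. So $J_k(\cdot;S+e)$ is constant there too. Consequently, if $\theta\in[\theta_1,\theta_2)$ for a flat interval of either set, then $D_k'(\theta)=-J_k'(\theta;S)\ge0$, and (4) holds with $i=k$. Otherwise $D_k=\tilde D_k$ to the right of $\theta$. ∎

We now show by induction that $P_k(\theta;\cdot)$ is supermodular, or equivalently that $J_k(\theta;\cdot)$ is submodular. A product of nonnegative, nonincreasing, supermodular functions has the same three properties. The factor $1-x_k/\theta$ has them, being a positive, convex, nonincreasing function of $|S\cap A_k|$. Hence $\tilde J_k(\theta;\cdot)$ is submodular.

Fix $\theta$ and distinct $e,e'\notin S$. Let $\theta_1$ and $\theta_2$ attain the minimum in line 5 for $S+e$ and $S+e'$ respectively. By symmetry, assume $\theta_1\le\theta_2$. If they differ, then $[\theta_1,\theta_2]$ is flat for $S+e$. Lemma 7 and the submodularity of $\tilde J_k(\theta_2;\cdot)$ give
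$$\begin{aligned}
J_k(\theta;S+e+e')-J_k(\theta;S+e)&\le\tilde J_k(\theta_1;S+e+e')-\tilde J_k(\theta_1;S+e)\\
&\le\tilde J_k(\theta_2;S+e+e')-\tilde J_k(\theta_2;S+e)\\
&\le\tilde J_k(\theta_2;S+e')-\tilde J_k(\theta_2;S)\\
&\le J_k(\theta;S+e')-J_k(\theta;S).
\end{aligned}$$
This completes the induction. Applying the product rule once more to line 7 shows that $f$ is monotone and submodular.

### Exact hiding

**Lemma 8.** *If $x_1+\dots+x_k\le\ell_k$, then $P_k=\tilde P_k$.*

*Proof.* Let $G(M,Q)=M(e^{Q/M}-1)$ for $M>0$ and $Q\ge0$, with $G(0,0)=0$. This function is convex and positively homogeneous, hence subadditive. Also $G(M,Q)\ge e^Q-1$ for $M\le1$.

Follow Algorithm 1 through step $k$. Let $M\le1$ be the sum of the $x_j$ processed so far, and let $\ell$ be the current $\ell_j$. We maintain the invariant that for every $\theta$ there is a *witness* $a$ with
$$0\le a\le\min\{M/\theta,\,u\}\qquad\text{and}\qquad\frac{r-a}{1+\theta}\ge G(M,u-a).\tag{5}$$
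Initially $a=0$ is a witness.

*Line 3 preserves (5).* Let $0<x\le\theta^2$ be the new term, and put $z=x/\theta\le\theta$. Replace $a$ by $a+z$, which keeps it in the required range. Then $u-a$ increases by $q=-\ln(1-z)-z$, and $(r-a)/(1+\theta)$ increases by $\rho=z^2/((1+\theta)(1-z))$.

By subadditivity it suffices to show $G(x,q)\le\rho$, that is, $q\le x\ln(1+\rho/x)$. We have
$$q=z^2\int_0^1\frac{2\tau\,d\tau}{2(1-z\tau)},\qquad x\ln\Big(1+\frac\rho x\Big)=z^2\int_0^1\frac{2\tau\,d\tau}{(1+\theta)(1-z)+(z/\theta)(1-\tau^2)}.$$
For fixed $z$ and $\tau$, the second denominator is convex in $\theta\in[z,1]$. At the two endpoints it equals
$$2(1-z\tau)-(z-\tau)^2\qquad\text{and}\qquad2(1-z\tau)-z(1-\tau)^2.$$
It is therefore at most the first denominator, as required.

*If $M\le\ell$, line 5 changes nothing.* From (5) and $G(M,Q)\ge e^Q-1$ we get
$$(1+\theta)e^u\le e^a(1+\theta+r-a).$$
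Since $r\ge0$, the right side is nondecreasing in $a$ for $a\le\theta$. As $a\le M/\theta\le\ell/\theta\le\theta$, the inequality also holds with $\ell/\theta$ in place of $a$. It then reads $\psi_\theta(\lambda)\le r-u$. By (1), $\tilde J$ is already nonincreasing.

*If $M>\ell$, lines 4–6 preserve (5).* Only points $\theta\in[\theta_1,\theta_2)$ of a flat interval need attention. There the new function $J$ equals a constant $C$, and $C\ge0$ by Lemma 6. By (1), the new values are
$$\lambda=-\ln(1-C/w(\theta))\ge0,\qquad r=\ell/\theta+(1+\theta)(e^\lambda-1).$$
Writing $a=\ell/\theta+\eta$, it suffices to find $\eta$ with
$$0\le\eta\le\min\{(M-\ell)/\theta,\,\lambda\}\qquad\text{and}\qquad e^\lambda-1-\frac\eta{1+\theta}\ge G(M,\lambda-\eta).\tag{6}$$
If $C=0$, take $\eta=0$. Assume now that $C>0$.

At $\theta_1$, lines 4–6 leave $u$ unchanged. They do not decrease $r$, because $\tilde J'(\theta_1)\ge0$. So the old witness remains valid. The difference between the two sides of the last inequality in (6) is nondecreasing in $\eta$ for $\eta\le\lambda$. Hence, if the old witness has $\eta<0$, we may replace it by $\eta=0$. Thus (6) holds at $\theta_1$, with values that we call $\lambda_1>0$ and $\eta_1$. Put $Q_1=\lambda_1-\eta_1$.

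At $\theta\ge\theta_1$, put $s=\lambda/\lambda_1$ and $\eta=s\eta_1$. The function $v\mapsto-\ln(1-v)$ is convex and vanishes at $0$, so
$$s\le w(\theta_1)/w(\theta)\le\theta_1/\theta .$$
Hence $\eta$ lies in the range required by (6). Since $1+\theta\ge1+\theta_1$, it remains to show that
$$H(s):=e^{s\lambda_1}-1-\frac{s\eta_1}{1+\theta_1}-M\big(e^{sQ_1/M}-1\big)\ge0,$$
given that $H(1)\ge0$.

In the power series of $H$, the constant term is $0$ and the linear coefficient is $\eta_1\theta_1/(1+\theta_1)\ge0$. For $n\ge2$, the $n$-th coefficient is
$$\frac{\lambda_1^n}{n!}\Big[1-M\Big(\frac{Q_1}{M\lambda_1}\Big)^n\Big].$$
Since $M\le1$, once a coefficient is negative, all later ones are negative. If none is negative, we are done. Otherwise, let $n_0$ be the first negative index. Comparing term by term gives $H(s)\ge s^{n_0}H(1)\ge0$ for $s\in[0,1]$.

The invariant therefore holds for $\tilde P_k$, and the case $M\le\ell$ proves the lemma. ∎

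### Proof of Theorem 4

*Part 2.* Let $|S|\le t$, and let $A_1,\dots,A_p$ be the blocks of level less than $t$. For $k>p$ we have $x_k=|S\cap A_k|/K$ and $x_1+\dots+x_k\le t/K\le\ell_k$. By Lemma 8,
$$f(S)=1-P_p(1)\prod_{A:\ \mathrm{level}(A)\ge t}\Big(1-\frac{|S\cap A|}K\Big),\tag{7}$$
where the product includes $O$. The right side depends only on the truncated levels.

*Part 1.* Monotonicity and submodularity were proved above. Equation (7) with $t=1$ gives $f(\varnothing)=0$ and $f(\{e\})=1/K$, which bounds all marginal gains. Line 7 gives $f\le1=f(O)$.

*Part 3.* Let $S=\{e_1,\dots,e_j\}$. All its items have level below $K$, so $S\cap O=\varnothing$. Put $n_k=|S\cap(A_1\cup\dots\cup A_k)|$ and $M_k=(n_k+c)/K\le1$. We show by induction that
$$P_k(\theta)\ge e^{-M_k/\theta}\quad\text{for all }\theta\in I_k\text{ with }\theta^2\ge M_k.\tag{8}$$
The case $k=N$, $\theta=1$ is the claim. Inequality (8) is clear for $k=0$, and it carries over from $k-1$ when $S\cap A_k=\varnothing$.

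Otherwise, let $x=|S\cap A_k|/K\ge x_k$. One of $e_1,\dots,e_{n_{k-1}+1}$ lies in a block of index at least $k$, and its level is at most $n_{k-1}+c$. Hence $y:=M_{k-1}-\ell_k\ge0$.

Put $\theta_1=\sqrt{\theta^2-x}$. Then $\theta_1^2\ge M_{k-1}\ge\ell_k$, so line 5 and the induction hypothesis give
$$J_k(\theta)\le\tilde J_k(\theta_1)\le w(\theta_1)\big(1-e^{-y/\theta_1}\big)+e^{-y/\theta_1}\,x\,e^{\theta_1}.$$
Both $w(\theta)(1-e^{-y/\theta})=e^\theta\int_0^ye^{-v/\theta}dv$ and $e^{-y/\theta}$ are nondecreasing in $\theta$. Moreover, $\theta_1\le\theta-x/(2\theta)$, and $ve^{-v/2}\le1-e^{-v}$ for $v\ge0$. Therefore
$$x\,e^{\theta_1}\le w(\theta)\,\frac x\theta\,e^{-x/(2\theta)}\le w(\theta)\big(1-e^{-x/\theta}\big).$$
Combining these bounds gives $J_k(\theta)\le w(\theta)(1-e^{-(y+x)/\theta})$. Since $y+x=M_k-\ell_k$, this is (8). ∎

### Proof of Theorem 1

*Upper bound.* Let $d$ divide $K$, and let $L\ge2$. Take $L^{K/d-1}$ blocks. Assign levels from $\{d,2d,\dots,K\}$ uniformly at random, subject to exactly $L^{K/d-i}$ blocks having level at least $id$ for each $i$. Put $c_0=h+d-1$. We show that the final set $S$ of every algorithm satisfies
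$$\mathbb E f(S)\le1-\frac1e+\frac{c_0}K+\frac1L.\tag{9}$$
We may assume $c_0<K$.

Consider a step $t\le K-c_0$, and let $v_t$ be the least multiple of $d$ that is at least $t-1+h$. Then $v_t\le t-1+c_0<K$. By Theorem 4(2), everything the algorithm has seen is determined by the levels truncated at $v_t$. Given these truncated levels, the blocks of level greater than $v_t$ form a uniformly random $1/L$ fraction of the blocks of level at least $v_t$.

Call step $t$ *lucky* if $\mathrm{level}(e_t)>v_t$. This has probability at most $1/L$, so the number $g$ of lucky steps has $\mathbb Eg\le K/L$.

Delete the items selected in lucky steps and in the last $c_0$ steps. There remain $j=K-c_0-g$ items. The $i$-th of them was selected by step $i+g$, so its level is at most $i-1+c_0+g$. By Theorem 4(3) with $c=c_0+g$, their value is at most $1-1/e$. Each deleted item adds at most $1/K$, which proves (9).

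Since $\mathrm{OPT}_K=1$ for every assignment, some assignment has ratio at most the right side of (9). Taking $d=1$ and $L\to\infty$ gives the stated upper bound. Taking $d=K/L$ gives the statement about the ground set.

*Lower bound.* Write $K=qh+p$ with $0\le p<h$. Add the best $h$ new items $q$ times, and then the best $p$ new items. This needs only lookahead $h$.

By submodularity, a random $n$-subset of an optimal $K$-set closes, in expectation, at least an $n/K$ fraction of the current gap to $\mathrm{OPT}_K$. Put $\varepsilon=h/K$ and note that $q\ge1/(2\varepsilon)$. The final relative gap is at most
$$(1-\varepsilon)^q(1-p/K)\le e^{-1-q\varepsilon^2/2}\le e^{-1-\varepsilon/4}\le\frac1e\Big(1-\frac\varepsilon5\Big)\le\frac1e-\frac\varepsilon{14}.\qquad∎$$

### Proof of Theorem 2

Let $\varepsilon=(\alpha-1+1/e)/2$. Use the random function from the preceding proof with $h=d=1$ and $1/K+1/L\le\varepsilon$, and give it to every user.

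Let $\kappa((e,S,\phi),(e',S',\phi'))=\mathbf 1\{e=e',S=S'\}$. This kernel has rank at most $R=|\Omega|2^{|\Omega|}$. Hence $\Gamma_T\le R\log_2(1+T)$ and $\|\Delta\|_\kappa\le\sqrt R=:B$. The kernel, $R$ and $B$ depend neither on $m$ nor on the assignment of levels.

All feedback through the $t$-th pass over the users is determined by the values of $f$ on sets of size at most $t$. For each $j$, an algorithm with no lookahead can therefore simulate the whole policy and copy the items given to user $j$. By (9), $\mathbb Ef(S_j)\le\alpha-\varepsilon$.

Summing over the users gives $\mathbb E\mathcal R_T^\alpha\ge\varepsilon m=\varepsilon T/K$. Some fixed assignment of levels attains at least this average. ∎

### Proof of Theorem 3

Let $z_t$ be the item–set–context triple played in round $t$, and let $\mathbf K_t$ be the Gram matrix of $z_1,\dots,z_t$. Put $\Lambda_t=\det(\mathbf I+\mathbf K_t)$. Let $\mu_t$ and $s_t$ be the kernel ridge mean and standard deviation after $t$ rounds, with regularization $1$.

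The domain is finite, so Theorem 2 of [13] applies. With probability at least $1-\delta$, for all $t\le T$ and all $z$,
$$|\mu_t(z)-\Delta(z)|\le\Big(B+\sigma\sqrt{\ln\Lambda_t+2\ln(1/\delta)}\Big)s_t(z)\le b\,s_t(z).$$

When user $j$ first arrives, in round $\tau$, choose the sequence of $T_j$ distinct items that maximizes the sum of $\mu_{\tau-1}+b\,s_{\tau-1}$ along the sequence. Serve this sequence on their visits. By optimism, the user's regret is at most $2b\sum_ts_{\tau-1}(z_t)$, where the sum is over those visits.

Call a user *stale* if $\Lambda$ more than doubles while they are active. The integer $\lfloor\log_2\Lambda_t\rfloor$ increases in at most $\Gamma_T$ rounds, and every stale user is active in one of these rounds. So there are at most $W\Gamma_T$ stale users. Each has regret at most $BK$.

The rank-one update formulas give $\Lambda_t/\Lambda_{t-1}=1+s_{t-1}^2(z_t)$ and $s_{t-1}^2(z)\le(\Lambda_t/\Lambda_{t-1})\,s_t^2(z)$. For a user who is not stale, it follows that $s_{\tau-1}(z_t)\le\sqrt2\,s_{t-1}(z_t)$. Finally,
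$$\sum_ts_{t-1}^2(z_t)\le\sum_t\log_2\big(1+s_{t-1}^2(z_t)\big)\le\Gamma_T.$$
By Cauchy–Schwarz, these users have total regret at most $2b\sqrt{2T\Gamma_T}$. ∎

### Proof of Proposition 5

Assume that $K$ is large, and put $t=\lceil\frac14\sqrt K\ln K\rceil$. With $\mathcal T_t$ the Chebyshev polynomial of degree $t$, let
$$p(y)=1-\mathcal T_t\Big(\frac{K+1-2y}{K-1}\Big)\Big/\mathcal T_t\Big(\frac{K+1}{K-1}\Big).$$
Then $p(0)=0$, and $|p(y)-1|\le2e^{-2t/\sqrt K}\le2/\sqrt K$ on $[1,K]$. So for $|A|\le K$, the estimate $\hat f(A)=\sum_vc_v\,p(|A\cap C_v|)$ is within a factor $1\pm2/\sqrt K$ of $f(A)$.

Expand $p$ in the basis $\binom y1,\dots,\binom yt$. This writes $\hat f(A)$ as a linear combination of the numbers $\sum_vc_v\mathbf 1\{D\subseteq C_v\}$, over $D\subseteq A$ with $1\le|D|\le t$. By inclusion–exclusion, these numbers are determined by $f$ on sets of size at most $t$.

Select $t$ arbitrary items. Then find the $(K-t)$-set that maximizes $\hat f$, add its missing items, and fill any remaining steps arbitrarily. Since $\mathrm{OPT}_{K-t}\ge(1-t/K)\mathrm{OPT}_K$, the result has value at least $(1-4/\sqrt K)(1-t/K)\,\mathrm{OPT}_K$. ∎

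## References

[1] L. Chen, A. Krause, A. Karbasi. Interactive submodular bandit. NIPS, 2017.

[2] G. Nemhauser, L. Wolsey. Best algorithms for approximating the maximum of a submodular set function. *Mathematics of Operations Research*, 1978.

[3] U. Feige. A threshold of ln n for approximating set cover. *Journal of the ACM*, 1998.

[4] M. Bienkowski, J. Blikstad, J. Byrka, M. Costa, Y. Disser, A. Lutz. Incremental submodular maximization: better than greedy. arXiv:2606.28558, 2026.

[5] G. Nemhauser, L. Wolsey, M. Fisher. An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming*, 1978.

[6] N. Linial, N. Nisan. Approximate inclusion-exclusion. *Combinatorica*, 1990.

[7] E. Balkanski, Y. Singer. The adaptive complexity of maximizing a submodular function. STOC, 2018.

[8] W. Li, P. Liu, J. Vondrák. A polynomial lower bound on adaptive complexity of submodular maximization. STOC, 2020.

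[9] A. Downie, B. Gharesifard, S. L. Smith. Submodular maximization with limited function access. arXiv:2201.00724, 2022.

[10] Y. Yue, C. Guestrin. Linear submodular bandits and their application to diversified retrieval. NIPS, 2011.

[11] D. P. Foster, A. Rakhlin. On submodular contextual bandits. arXiv:2112.02165, 2021.

[12] A. Tajdini, L. Jain, K. Jamieson. Nearly minimax optimal submodular maximization with bandit feedback. arXiv:2310.18465, 2023.

[13] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NIPS, 2011.

[14] T. Desautels, A. Krause, J. Burdick. Parallelizing exploration-exploitation tradeoffs in Gaussian process bandit optimization. *JMLR*, 2014.

[15] L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, 1983.

[16] W. Hoeffding. On the distribution of the number of successes in independent trials. *Annals of Mathematical Statistics*, 1956.
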